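# The Oracle Complexity of Boosting in the Presence of Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many calls to a noise tolerant weak learner are needed for boosting when labels are flipped at random. We use the setting of Kalai and Servedio, in which the learner has advantage $\gamma$ in balanced accuracy and is fed by filtering noisy examples. For known flip rates $\rho_+,\rho_-$ and target error $\varepsilon$, the answer is

$$\Theta\left(\frac{\ln(1/\varepsilon)}{\gamma^2}\left(1+\frac{\ln(1/\varepsilon)}{\Delta+\gamma}\right)\right),\qquad \Delta=\ln\frac{(1-\rho_+)(1-\rho_-)}{\rho_+\rho_-}.$$

At constant noise rates, this improves the known boosters by a factor of order $1/\gamma$, and it shows that the noise free count $\gamma^{-2}\ln(1/\varepsilon)$ cannot be attained. The lower bound rests on a large deviation version of an inequality from the maximum overhang problem. The upper bound comes from a re-sampling scheme that lets many nodes of a branching program share one call. Under symmetric noise of rate $\rho$, the same scheme boosts an ordinary weak learner to error $\rho+\varepsilon$ in $\lceil\gamma^{-2}\ln(4/\varepsilon)\rceil$ calls.

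## 1 Introduction

We study the cost of boosting when the booster sees only randomly flipped labels. With clean labels, $\Theta(\gamma^{-2}\ln(1/\varepsilon))$ calls to a learner of advantage $\gamma$ are necessary and sufficient for error $\varepsilon$ [4]. With noisy labels, Kalai and Servedio [5] showed that an ordinary weak learner can be boosted down to the noise rate, and in general no further. They also showed that an *okay learner*, whose advantage is measured with both classes weighted equally, can be boosted to any error.

The number of calls needed for this has only been known to lie between the noise free bound and roughly $\gamma^{-3}\ln^2(1/\varepsilon)$. We close this gap. There are three regimes.

In *case 1*, the noise is one sided, or its rate is polynomially small in $\varepsilon$. Example: learning from positive and unlabeled data, where no negative point is ever marked positive. Here, the noise costs only a constant factor in calls.

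In *case 2*, both flip rates are positive constants. Example: annotators who mislabel one point in ten. Here, $\Theta(\gamma^{-2}\ln^2(1/\varepsilon))$ calls are needed.

In *case 3*, both flip rates equal a number $\rho$ close to $1/2$. Example: labels released by randomized response under a strict privacy requirement. Here, the count grows like $1/(1-2\rho)$ until it levels off at $\Theta(\gamma^{-3}\ln^2(1/\varepsilon))$.

**Contributions**

- Prove a lower bound for all boosters that filter and relabel examples, with no limit on computation or on the form of the final classifier (Theorem 1).
- Show that a booster whose filters are not tuned to the noise rate needs $\Omega(\gamma^{-3}\ln^2(1/\varepsilon))$ calls, however small the noise is (Proposition 1).
- Give a polynomial time booster that matches the lower bound at all flip rates (Theorem 2).
- Boost an ordinary weak learner to error $\rho+\varepsilon$ with $O(\gamma^{-2}\ln(1/\varepsilon))$ calls (Theorem 3).

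*Remark 1.* The quantity $\Delta$ measures how far a booster can re-balance the classes. Filtering by the noisy label shifts the clean log-odds of a region by an amount confined to an interval of length $\Delta$. Regions whose log-odds differ by much more than $\Delta+\gamma$ therefore need separate calls.

**Related work.** Convex potential boosters can fail under random label noise [9]. The boosters known to tolerate it build branching programs, following Mansour and McAllester [10], and call the learner once per node. The boosters of [5] and [7] make about $\gamma^{-4}\ln^2(1/\varepsilon)$ calls. Freezing remote nodes, as in [8], lowers this to about $\gamma^{-3}\ln^2(1/\varepsilon)$. We know of no better upper bound, and of no lower bound beyond Freund's [4].

For Massart noise of rate $\rho$, Diakonikolas et al. [2] reach error close to $\rho$ with $O(\gamma^{-2}\ln^2(1/\rho))$ calls. Their learner must tolerate instance dependent noise. They suggest, without proof, that their method adapts to random classification noise. Learners that use statistical queries can be boosted without filtering examples [1], and our lower bound does not concern that form of access.

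Our proofs borrow several ideas. The square root potential and the merging of nodes come from [6, 10]. Sharing one hypothesis across a layer appears, for clean labels, in [13]. Rejecting examples and then flipping labels to restore symmetric noise is due to [5], where it is done for one node at a time. We express it by inverting the noise matrix, as in [11]. A random target with noisy copies as weak hypotheses is the construction of [4]. Measuring a controlled diffusion by the expected distance between two particles comes from [12]; see also [3]. Those two papers move a constant fraction of the mass. We add a change of measure to control the last $\varepsilon$ of it.

**Organization.** Section 1.1 describes the model. Section 2 contains the lower bounds, and Section 3 the booster. Section 4 compares the results with earlier bounds, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

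**Notations.** Let $D$ be a distribution on a domain $\mathcal X$, and let $f:\mathcal X\to\{\pm1\}$ be the target. The error of a classifier $H$ is $P_D(H(x)\ne f(x))$. A noisy example is $(x,\tilde y)$, where $x\sim D$ and $\tilde y$ is $f(x)$ flipped independently with probability $\rho_{f(x)}$. We assume $\sigma:=1-\rho_+-\rho_->0$. The noise is *symmetric* if $\rho_+=\rho_-$. Ordering the labels as $+,-$, we put

$$C=\begin{pmatrix}1-\rho_+&\rho_+\\ \rho_-&1-\rho_-\end{pmatrix},\qquad \ell_+=\ln\frac{1-\rho_+}{\rho_-},\qquad \ell_-=\ln\frac{\rho_+}{1-\rho_-}.$$

Infinite values are allowed. Then $\Delta=\ell_+-\ell_-$, and $\ell_-\le-\sigma<\sigma\le\ell_+$. TPR and FPR denote true and false positive rates with respect to $f$. We set $\mathrm{sign}(0)=+1$.

### 1.1 Background on boosting by filtering

A *filter* assigns to each $x$ a nonnegative $2\times2$ matrix $K_x$ whose row sums are at most one. Given $(x,\tilde y)$, it outputs $(x,y')$ with probability $K_x(\tilde y,y')$, and otherwise rejects. A point $x$ with true label $y$ is accepted with probability

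$$w_y(x)=\sum_{y'}(CK_x)(y,y').$$

The accepted points have distribution $D_K\propto w_{f(x)}(x)D(x)$.

**Definition 1 (Booster).** A booster knows $\rho_\pm,\gamma,\varepsilon$. It has a finite budget $m$, which may depend on these parameters but not on the domain. It inspects at most $m$ noisy examples, adaptively submits at most $N$ filters to the learner, and outputs a classifier. A call is *legal* if the filter's output has symmetric noise of some rate below $1/2$, and

$$P(\text{accept and } f(x)=y)\ge1/m\quad\text{for both } y.$$

The last condition says that the booster can actually supply examples of both classes. Some budget is necessary, since otherwise a target on a finite domain could be memorized without any call.

**Definition 2 (Noise tolerant learners, after [5]).** A *$\gamma$-okay learner* answers each legal call with some $h:\mathcal X\to\{\pm1\}$ that has $\mathrm{TPR}-\mathrm{FPR}\ge2\gamma$ under $D_K$. An *ordinary $\gamma$-weak learner* answers with some $h$ of error at most $1/2-\gamma$ under $D_K$.

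The answers are otherwise arbitrary and may depend on earlier calls. If a learner fails with probability $\delta'$ per call, the failure probability in our upper bounds increases by $N\delta'$.

## 2 Label noise forces additional calls

The following example shows why one call cannot serve every region.

*Example 1.* Let $\rho_+=\rho_-=0.1$. Suppose that $\mathcal X$ consists of two regions, in which the odds of the positive class are $10^3$ and $10^{-3}$. A filter that sees only the region and $\tilde y$ changes each of these odds by a factor of at most $9$. After filtering, the indicator of the first region satisfies $\mathrm{FPR}\cdot(1-\mathrm{TPR})\le81\cdot10^{-6}$. So the first region holds less than $1\%$ of the negatives, or the second holds less than $1\%$ of the positives. No such filter gives the learner a substantial share of both classes in both regions.

We turn this obstacle into a question about random walks. Fix $\beta\in(0,1/2]$ and put

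$$p=\frac{1+\beta}2,\qquad q=\frac{1-\beta}2,\qquad \lambda=\ln\frac pq\in[2\beta,\,2.2\beta].$$

**Definition 3 (Schedule).** A schedule is a sequence $A=(A_1,\dots,A_N)$ of finite subsets of $\mathbb Z$. Its walk starts at $Z_0=0$. At time $t$, the walk moves by $\pm1$ if $Z_{t-1}\in A_t$, and otherwise stays put. Under the law $P_+$, each move is upward with probability $p$. Under $P_-$, it is upward with probability $q$. The Bayes error for telling these laws apart is

$$\mathrm{err}(A)=\frac12\sum_{\text{paths }\omega}\min\{P_+(\omega),P_-(\omega)\}.$$

In our application, $\lambda Z_t$ is the booster's posterior log-odds for the label of a point. The set $A_t$ contains the positions at which the $t$-th call reveals new information. The next lemma, proved in Section A.1, bounds the total size of these sets.

**Lemma 1.** *Let $\Lambda=\ln\frac1{2\varepsilon}\ge7$. If $\mathrm{err}(A)\le\varepsilon$, then*

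$$N\ge\frac{\Lambda}{6\beta^2}\qquad\text{and}\qquad\sum_{t=1}^N|A_t|\ge\frac{\Lambda^2}{1200\,\beta^3}.$$

In Section A.2, we construct a learner that keeps $|A_t|\le3+\Delta/\lambda$ against every filter. This gives the main lower bound.

**Theorem 1.** *Let $\gamma\le1/6$, $\varepsilon\le10^{-4}$ and $\Lambda=\ln\frac1{2\varepsilon}$. Suppose a booster reaches error $\varepsilon$ with probability at least $1/2$, for every finite domain, distribution, target and $\gamma$-okay learner. Then*

$$N\ge\max\left\{\frac{\Lambda}{54\gamma^2},\ \frac{\Lambda^2}{5400\,\gamma^2(\Delta+18\gamma)}\right\}.$$

*This holds even if the booster knows $D$, reads the full truth table of every weak hypothesis, and has unlimited computation.*

To benefit from a large $\Delta$, the filters must be tuned to the noise rate. Call a filter *rate free* if there are two different symmetric input rates in $(0,1/2)$ at each of which the following holds: whenever $K_x\ne0$, an accepted label at $x$ is wrong with a probability that is below $1/2$ and does not depend on $f(x)$. Restricting to a region and leaving the labels unchanged is an example. The following is proved in Section A.3.

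**Proposition 1.** *A rate free filter accepts each point with a probability that does not depend on its label. In the setting of Theorem 1, a booster that uses only rate free filters needs $\Omega(\gamma^{-3}\ln^2(1/\varepsilon))$ calls, whatever the actual noise rate.*

## 3 A re-sampling based booster attains the lower bound

Our booster re-balances many regions in one call, each by its own factor. The learner must still see the same noise rate at every point. The next lemma, proved in Section A.4, achieves both.

**Lemma 2.** *Let $I\subseteq[\ell_-,\ell_+]$ be a bounded closed interval that contains $0$, and let $\zeta>0$. Let $E\subseteq\mathcal X$, and let $g:E\to\mathbb R$ satisfy $g(x)\pm\zeta\in I$. Put $\rho'=1/(1+e^\zeta)$ and*

$$K_x=\sigma e^{-|I|/2}\,C^{-1}\begin{pmatrix}e^{g(x)/2}&0\\0&e^{-g(x)/2}\end{pmatrix}\begin{pmatrix}1-\rho'&\rho'\\ \rho'&1-\rho'\end{pmatrix}$$

*for $x\in E$, with $K_x=0$ elsewhere. Then $K$ is a filter, its output has symmetric noise of rate exactly $\rho'$, and*

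$$w_y(x)=\sigma e^{-|I|/2}e^{yg(x)/2}\ge\sigma e^{-|I|}\qquad(x\in E).$$

The booster aims at error $r+\varepsilon<1/2$. We take $r=0$ for an okay learner and $r=\rho$ for an ordinary one. Its parameters are

$$\kappa=\frac\gamma5,\qquad B=\ln\frac{1-r-\varepsilon/4}{r+\varepsilon/4},\qquad \Gamma=\frac\kappa2\mathbb Z\cap[-B,B],$$

$$T=\left\lceil\frac{\ln(4/\varepsilon)}{\gamma^2}\right\rceil,\qquad \theta=\frac{\varepsilon}{16|\Gamma|(T+1)},\qquad \nu=\min\{\kappa/2,\varepsilon\}.$$

For a set $c\subseteq\mathcal X$, write $a_c=P(x\in c,f(x)=1)$ and $b_c=P(x\in c,f(x)=-1)$. Both can be estimated from noisy examples, because

$$a_c=\frac1\sigma E\big[\mathbf 1_{\{x\in c\}}(\mathbf 1_{\{\tilde y=1\}}-\rho_-)\big],\qquad b_c=\frac1\sigma E\big[\mathbf 1_{\{x\in c\}}(\mathbf 1_{\{\tilde y=-1\}}-\rho_+)\big].\tag{1}$$

**Algorithm 1: Boosting with shared calls**

**Input:** An interval $I$ and a number $\zeta$ as in Lemma 2. A partition of $\Gamma$ into *windows* $W$, with offsets $o_W$ such that $o_W-s\pm\zeta\in I$ for all $s\in W$.

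**Output:** A branching program.

The subroutine **Sort** turns a collection of disjoint *pieces* of $\mathcal X$ into *cells*, as follows.

- For each piece, compute estimates $\hat a,\hat b$ to additive accuracy $\nu\theta/4$.
- If $\min\{\hat a,\hat b\}<\theta$, or if $|\ln(\hat a/\hat b)|>B$, *freeze* the piece with label $\mathrm{sign}(\hat a-\hat b)$.
- Otherwise, round $\ln(\hat a/\hat b)$ toward zero to a *score* $s\in\Gamma$.
- Merge all pieces with the same score into one cell.

The main loop is the following.

1. Apply Sort to the single piece $\mathcal X$.
2. Repeat $T$ times:
   - For each window $W$ that contains a current score, let $E$ be the union of the cells with scores in $W$. Call the learner once, using Lemma 2 with $g=o_W-s$ on the cell of score $s$. Split each cell in $E$ into two pieces by the returned hypothesis.
   - Apply Sort to all the new pieces.
3. Label each remaining cell by the sign of its score.

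### 3.1 Error and number of calls

The choice of windows affects the number of calls, but the error analysis is the same for every choice. It is proved in Section A.5.

**Lemma 3.** *Suppose that all estimates have the stated accuracy.*

*(i) Every cell $c$, with score $s_c$, satisfies $a_c,b_c\ge\theta/2$ and $|s_c-\ln(a_c/b_c)|\le\kappa$.*

*(ii) If each returned hypothesis also has $\mathrm{TPR}-\mathrm{FPR}\ge2\gamma-\kappa/2$ under its filtered distribution, then the output has error at most $r+\varepsilon$.*

Two choices of windows give the following results. The proofs are in Sections A.6 and A.7.

**Theorem 2.** *Let $\gamma,\varepsilon,\delta\in(0,1/2)$. Given a $\gamma$-okay learner, Algorithm 1 with suitable windows reaches error $\varepsilon$ with probability at least $1-\delta$. It makes at most*

$$\left\lceil\frac{\ln(4/\varepsilon)}{\gamma^2}\right\rceil\left(5+\frac{4\ln(4/\varepsilon)}{\max\{\Delta,\gamma/5\}}\right)$$

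*calls. Its budget, its running time outside the calls, its expected time per example supplied to the learner, and $1/(1-2\rho')$ are polynomial in $1/\gamma$, $1/\varepsilon$, $1/\sigma$ and $\ln(1/\delta)$.*

**Theorem 3.** *Let the noise be symmetric with rate $\rho$, and let $\rho+\varepsilon<1/2$. Given an ordinary $\gamma$-weak learner, Algorithm 1 with a single window reaches error $\rho+\varepsilon$ with probability at least $1-\delta$. It makes at most $\lceil\gamma^{-2}\ln(4/\varepsilon)\rceil$ calls, and its other costs are polynomial as in Theorem 2.*

## 4 Comparison with existing bounds

Theorems 1 and 2 match up to an absolute constant. Thus, for all $\gamma\le1/6$, all $\varepsilon\le10^{-4}$ and all flip rates with $\rho_++\rho_-<1$, the optimal number of calls to an okay learner is

$$\Theta\left(\frac{\ln(1/\varepsilon)}{\gamma^2}\left(1+\frac{\ln(1/\varepsilon)}{\Delta+\gamma}\right)\right).$$

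Table 1 specializes this to symmetric noise, where $\Delta=2\ln\frac{1-\rho}{\rho}$. The earlier general bounds were $\Omega(\gamma^{-2}\ln(1/\varepsilon))$ and, up to further logarithmic factors, $O(\gamma^{-3}\ln^2(1/\varepsilon))$. Each turns out to be tight at one end of the range.

| Noise rate | Optimal number of calls |
|---|---|
| $\rho\le\varepsilon^{c}$, for a constant $c>0$ | $\Theta(\gamma^{-2}\ln(1/\varepsilon))$ |
| $\varepsilon\le\rho\le1/4$ | $\Theta(\gamma^{-2}\ln^2(1/\varepsilon)/\ln(1/\rho))$ |
| $1/4\le\rho\le1/2-\gamma$ | $\Theta(\gamma^{-2}\ln^2(1/\varepsilon)/(1-2\rho))$ |
| $1/2-\gamma\le\rho<1/2$ | $\Theta(\gamma^{-3}\ln^2(1/\varepsilon))$ |

*Table 1. Calls to a $\gamma$-okay learner under symmetric noise, for small $\varepsilon$.*

For ordinary weak learners, Theorem 3 saves a factor of order $\gamma^{-1}\ln(1/\varepsilon)$ over calling the learner once per node. When $\rho\le\varepsilon^c$, it matches the noise free lower bound of [4].

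## 5 Discussion

A booster that sees noisy labels can re-balance the classes only within a range of log-odds of length $\Delta$. We showed that this one constraint determines the number of calls. About $\gamma^{-2}\ln(1/\varepsilon)$ stages suffice, each covering a range of length about $\ln(1/\varepsilon)$ by windows of length about $\Delta+\gamma$. No adaptive choice of filters saves more than a constant factor.

Our booster uses the true flip rates. Proposition 1 shows what is lost with rate free filters, but it does not cover boosters that guess or estimate the rates. We have not optimized the polynomial sample size. We also do not know whether the same number of calls can be achieved with a weighted majority vote as the final classifier.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Put $L=\Lambda/\lambda$ and $k=\lceil1/\beta\rceil\le1.5/\beta$. Since $\Lambda\ge7$ and $\lambda\le2.2\beta$, we have $L\ge2k$. Fix an integer $z$ with $k\le z\le L/2$. We show that the schedule must use the $k$ sites below $z$ many times.

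*Step 1: a change of measure.* Let $Q$ be the law of the walk with the same schedule that moves upward with probability $p$ from sites $i<z$, and with probability $q$ from sites $i\ge z$. All expectations in this proof are under $Q$.

Let $R$ be the number of moves from $z$ to $z-1$, and put $d=E[R]$. Let $V$ be the net displacement of all moves made from sites $i\ge z$. Each of these moves changes $(Z-z)_+$ by its displacement, except for those counted by $R$, which leave it unchanged. Moves from sites $i<z$ also leave it unchanged. Hence

$$V=(Z_N-z)_+-R.\tag{2}$$

On every path, $P_+=e^{\lambda V}Q$ and $P_-=e^{-\lambda Z_N}P_+$. Therefore

$$\min\{P_+,P_-\}=Q\,e^{\lambda[(Z_N-z)_+-(Z_N)_+-R]}\ge Q\,e^{-\lambda(z+R)}.$$

Summing over paths and applying Jensen's inequality gives $2\varepsilon\ge e^{-\lambda(z+d)}$, that is, $z+d\ge L$. Thus

$$d\ge L/2\ge z\ge1/\beta.\tag{3}$$

*Step 2: the total number of moves.* Put

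$$\mu_t(i)=Q(Z_{t-1}=i),\qquad u(i)=\sum_{t:\,i\in A_t}\mu_t(i).$$

So $u(i)$ is the expected number of moves made from site $i$. Let $M_<=\sum_{i<z}u(i)$, $M_\ge=\sum_{i\ge z}u(i)$ and $M=M_<+M_\ge$.

The drifts give $E[V]=-\beta M_\ge$ and $E[Z_N-V]=\beta M_<$. By (2), $V\ge-R$ and $Z_N-V=\min\{Z_N,z\}+R$. Together with (3), this gives

$$\beta M_\ge\le d,\qquad \beta M_<\le z+d\le2d,\qquad \beta M\le3d.\tag{4}$$

A move from $i<z$ changes $Z^2$ by $1+2\beta i\le1+2\beta z$ in expectation. A move from $i\ge z$ changes it by $1-2\beta i\le1$ in expectation. By (3) and (4),

$$E[Z_N^2]\le M+2\beta zM_<\le\frac{3d}\beta+4zd\le7d^2.\tag{5}$$

*Step 3: two independent walks.* Let $Z'$ be an independent copy of $Z$. Condition on $Z_{t-1}=i$ and $Z'_{t-1}=j$. By Jensen's inequality, the conditional mean of $|Z_t-Z'_t|$ is at least

$$|i-j|-\beta\big(\mathbf 1_{\{i\in A_t\}}+\mathbf 1_{\{j\in A_t\}}\big).$$

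If $i=j\in A_t$, this conditional mean equals $4pq=1-\beta^2\ge3/4$. Taking expectations and summing over $t$, we obtain

$$E|Z_N-Z_N'|\ge\frac34\sum_t\sum_{i\in A_t}\mu_t(i)^2-2\beta M.$$

By (5), the left side is at most $\sqrt{2E[Z_N^2]}\le4d$. With (4), it follows that

$$\sum_t\sum_{i\in A_t}\mu_t(i)^2\le\frac{40d}3.\tag{6}$$

*Step 4: moves made just below $z$.* The walk starts at $0$. So, for $i\ge0$, it crosses the edge $\{i,i+1\}$ upward at least as often as downward. Taking expectations,

$$p\,u(z-1)\ge d,\qquad p\,u(i)\ge q\,u(i+1)\quad(0\le i\le z-2).$$

Let $J=\{z-k,\dots,z-1\}$. Since $p-q=\beta$ and $\lambda k\ge2$,

$$\sum_{i\in J}u(i)\ge\frac dp\sum_{j=0}^{k-1}\left(\frac qp\right)^j=\frac d\beta\,(1-e^{-\lambda k})\ge\frac{0.86\,d}\beta.\tag{7}$$

The left side is at most $N$. By (3), $N\ge0.43L/\beta\ge\Lambda/(6\beta^2)$, which is the first claim.

By the Cauchy–Schwarz inequality, (6) and (7),

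$$\left(\frac{0.86\,d}\beta\right)^2\le\Big(\sum_t\sum_{i\in A_t\cap J}\mu_t(i)\Big)^2\le\frac{40d}3\sum_t|A_t\cap J|.$$

Hence $\sum_t|A_t\cap J|\ge d/(20\beta^2)\ge L/(40\beta^2)$.

Finally, apply this to $z=k,2k,\dots,\lfloor L/(2k)\rfloor k$. The resulting blocks $J$ are disjoint, and there are at least $L/(4k)\ge\beta L/6$ of them. Therefore

$$\sum_t|A_t|\ge\frac{L^2}{240\beta}\ge\frac{\Lambda^2}{1200\beta^3}.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Fix the booster, and with it $m$ and $N$. We may assume that it makes exactly $N$ calls. Put $\beta=3\gamma$, and let $D$ be uniform on $\{1,\dots,n\}$. Below, $o(1)$ refers to $n\to\infty$ with everything else fixed.

Choose the labels $f(x)$ independently and uniformly. For each $t\le N$ and each $x$, choose a *clue* $\xi_t(x)$ that equals $f(x)$ with probability $p$ and $-f(x)$ otherwise. The clues are independent given $f$.

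Draw the booster's $m$ noisy examples in advance, and let $S$ be the set of points that occur in them. Let $\mathcal F_0$ be generated by these examples, the true labels on $S$, and the booster's coins.

*Step 1: an idealized run.* Each point has a position, initially $Z_0(x)=0$. At call $t$, we will choose an $\mathcal F_{t-1}$-measurable set $A_t\subseteq\{-N,\dots,N\}$ and put

$$Z_t(x)=Z_{t-1}(x)+\xi_t(x)\mathbf 1_{\{Z_{t-1}(x)\in A_t\}}.\tag{8}$$

Let $\mathcal F_t$ be generated by $\mathcal F_{t-1}$ and the whole table $Z_t$. The answer $h_t$ will be $\mathcal F_t$-measurable, so the next filter will be too.

Call $t$ reveals clues on an $\mathcal F_{t-1}$-measurable set of points. Each clue is an independent observation of one label, with log likelihood ratio $\lambda\xi_t(x)$. By induction, given $\mathcal F_t$, the labels outside $S$ are independent and

$$P(f(x)=y\mid\mathcal F_t)=\frac1{1+e^{-y\lambda Z_t(x)}}.\tag{9}$$

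We now define $A_t$ and $h_t$. Let $w_\pm$ be the acceptance probabilities of the $t$-th filter. Put

$$G_y(i)=\frac1n\sum_{x\notin S:\ Z_{t-1}(x)=i}\frac{w_y(x)}{1+e^{-y\lambda i}},\qquad \bar G_y=\sum_iG_y(i).$$

If some $\bar G_y$ is zero, set $A_t=\emptyset$ and $h_t\equiv1$. Otherwise, put $\pi_y(i)=G_y(i)/\bar G_y$ and

$$A_t=\{i:\ |\pi_+(i)-\pi_-(i)|<\beta(\pi_+(i)+\pi_-(i))\}.$$

For a point with $Z_{t-1}(x)=i$, set

$$h_t(x)=\begin{cases}\xi_t(x),&i\in A_t,\\ \mathrm{sign}(\pi_+(i)-\pi_-(i)),&i\notin A_t.\end{cases}$$

*Step 2: the sets $A_t$ are small.* We claim that

$$|A_t|\le3+\Delta/\lambda.\tag{10}$$

We may assume $\Delta<\infty$. The vector $(w_+(x),w_-(x))$ is a nonnegative combination of the columns of $C$. Hence $e^{\ell_-}w_-(x)\le w_+(x)\le e^{\ell_+}w_-(x)$. For $i\in A_t$, both $\pi_+(i)$ and $\pi_-(i)$ are positive, and so

$$\ln\frac{\pi_+(i)}{\pi_-(i)}\in\lambda i+\ln\frac{\bar G_-}{\bar G_+}+[\ell_-,\ell_+].$$

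By the definition of $A_t$, the left side lies in $(-\lambda,\lambda)$. Any $i,j\in A_t$ therefore satisfy $\lambda|i-j|<2\lambda+\Delta$. This proves (10).

*Step 3: the answers are valid.* For $y=\pm1$, consider the averages

$$\frac1n\sum_xw_y(x)\mathbf 1_{\{f(x)=y\}}\qquad\text{and}\qquad\frac1n\sum_xw_y(x)\mathbf 1_{\{f(x)=y\}}h_t(x).$$

The points of $S$ contribute at most $m/n$ in absolute value. Given $\mathcal F_{t-1}$, the other summands are independent and lie in $[-1,1]$. By (9) and Hoeffding's inequality, with probability $1-o(1)$, for all $t$ and $y$ these averages are within $n^{-1/3}+m/n$ of

$$\bar G_y\qquad\text{and}\qquad y\beta\sum_{i\in A_t}G_y(i)+\sum_{i\notin A_t}G_y(i)\,h_t[i],$$

respectively. Here $h_t[i]$ is the constant value of $h_t$ at a position $i\notin A_t$.

Suppose this event holds and call $t$ is legal. Then the first average is at least $1/m$ for both $y$, so both $\bar G_y$ are bounded away from zero for large $n$. Dividing the second average by the first gives

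$$\begin{aligned}2(\mathrm{TPR}-\mathrm{FPR})&=E_{D_K}[h_t\mid f=1]-E_{D_K}[h_t\mid f=-1]\\&\ge\beta\sum_{i\in A_t}(\pi_+(i)+\pi_-(i))+\sum_{i\notin A_t}|\pi_+(i)-\pi_-(i)|-o(1)\\&\ge2\beta-o(1).\end{aligned}$$

Since $\beta=3\gamma$, we have $\mathrm{TPR}-\mathrm{FPR}\ge2\gamma$ for large $n$.

The actual learner answers $h_t$ until the first legal call at which $h_t$ would violate Definition 2. From that call on, it answers $f$. It is a $\gamma$-okay learner, and its run agrees with the idealized run with probability $1-o(1)$.

*Step 4: the final error.* In the idealized run, the booster's output is $\mathcal F_N$-measurable. By (9) and Hoeffding's inequality, with probability $1-o(1)$ its error is at least

$$\frac1n\sum_x\frac1{1+e^{\lambda|Z_N(x)|}}-o(1).\tag{11}$$

Let $\mathcal A$ be the set of schedules of length $N$ in $\{-N,\dots,N\}$ that satisfy (10). This set is finite and does not depend on $n$.

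For each fixed $A\in\mathcal A$, rule (8) produces $n$ independent paths with law $(P_++P_-)/2$. On every path,

$$\frac{\min\{P_+,P_-\}}{P_++P_-}=\frac1{1+e^{\lambda|Z_N|}}.$$

So the average in (11) has mean $\mathrm{err}(A)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ it is within $o(1)$ of $\mathrm{err}(A)$ for all $A\in\mathcal A$ at once. This includes the schedule that was chosen adaptively.

Thus, with probability $1-o(1)$, the booster's error is at least $\min_{A\in\mathcal A}\mathrm{err}(A)-o(1)$. It is also at most $\varepsilon$ with probability at least $1/2$. Letting $n\to\infty$ shows that some $A\in\mathcal A$ has $\mathrm{err}(A)\le\varepsilon$. Lemma 1 now gives

$$N\ge\frac\Lambda{6\beta^2},\qquad N\left(3+\frac\Delta\lambda\right)\ge\frac{\Lambda^2}{1200\beta^3}.$$

Substituting $\beta=3\gamma$ and using $\lambda\ge2\beta$ proves the theorem. $\blacksquare$

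### A.3 Proof of Proposition 1

Fix $x$ with $K_x\neq0$, and write

$$\sum_{y'}K_x(\tilde y,y')=m_0+m_1\tilde y,\qquad\sum_{y'}y'K_x(\tilde y,y')=s_0+s_1\tilde y.$$

Here $m_0>0$. At input rate $\rho$, put $\tau=1-2\rho$, so that $E[\tilde y\mid f(x)=y]=\tau y$. Suppose an accepted label is wrong with probability $(1-\tau')/2$ for both $y$, where $\tau'>0$. Then

$$s_0+s_1\tau y=\tau'y\,(m_0+m_1\tau y)\qquad(y=\pm1).$$

Hence $s_1\tau=\tau'm_0$ and $s_0=\tau'm_1\tau$. The first equation gives $s_1>0$, and eliminating $\tau'$ gives $s_0m_0=s_1m_1\tau^2$. If this holds for two different positive values of $\tau$, then $m_1=0$.

Consequently $w_+(x)=w_-(x)$ at every $x$, for any flip rates. Step 2 of Section A.2 then gives $|A_t|\le3$, and the rest of that proof is unchanged. So Theorem 1 holds with $\Delta$ replaced by $0$. $\blacksquare$

### A.4 Proof of Lemma 2

Let $V$ be the product of the last two matrices in the definition of $K_x$. Its columns satisfy

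$$\frac{V(+,y')}{V(-,y')}=e^{g(x)+y'\zeta}\in[e^{\ell_-},e^{\ell_+}].$$

Since $\det C=\sigma$, the entries of $\sigma C^{-1}V$ in column $y'$ are

$$(1-\rho_-)V(+,y')-\rho_+V(-,y')\qquad\text{and}\qquad(1-\rho_+)V(-,y')-\rho_-V(+,y').$$

Both are nonnegative, by the definitions of $\ell_-$ and $\ell_+$. The two row sums of $\sigma C^{-1}V$ are at most $e^{g(x)/2}$ and $e^{-g(x)/2}$. Because $I$ contains $0$ and $g(x)$, we have $|g(x)|\le|I|$. So the row sums of $K_x$ are at most one, and $K$ is a filter.

Finally, $CK_x=\sigma e^{-|I|/2}V$. Row $y$ of this matrix sums to $\sigma e^{-|I|/2}e^{yg(x)/2}$, and a fraction $\rho'$ of that sum lies in column $-y$. $\blacksquare$

### A.5 Proof of Lemma 3

*(i)* Consider a piece with $\hat a,\hat b\ge\theta$. The ratios $a/\hat a$ and $b/\hat b$ lie in $[1-\nu/4,1+\nu/4]$. Hence $a,b\ge\theta/2$ and

$$|\ln(\hat a/\hat b)-\ln(a/b)|\le\nu.\tag{12}$$

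Rounding adds at most $\kappa/2$. So a piece with score $s$ satisfies $e^{s-\kappa}b\le a\le e^{s+\kappa}b$. These inequalities are preserved when pieces with score $s$ are merged.

*(ii)* Let $U=\sum_c\sqrt{a_cb_c}$, where the sum is over the current cells. After step 1 of the algorithm, $U\le1/2$. We show that each repetition of step 2 multiplies $U$ by at most $e^{-\gamma^2}$.

*Splitting.* Fix a window in which a call is made. Let $\pi$ be the distribution on its cells with $\pi_c\propto\sqrt{a_cb_c}$. By Lemma 2, the filtered distribution satisfies

$$D_K(c\mid f=1)\propto a_ce^{-s_c/2},\qquad D_K(c\mid f=-1)\propto b_ce^{s_c/2}.$$

By (i), both right sides are within a factor $e^{\kappa/2}$ of $\sqrt{a_cb_c}$. So both conditional distributions are pointwise at least $e^{-\kappa}\pi$. Each is therefore within total variation distance $\kappa$ of $\pi$.

Let $h$ be the returned hypothesis, and put

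$$\alpha_c=P_D(h=1\mid c,f=1),\qquad\alpha'_c=P_D(h=1\mid c,f=-1).$$

These probabilities are the same under $D_K$, because the acceptance probability is constant on each class within a cell. Thus

$$\sum_c\pi_c(\alpha_c-\alpha'_c)\ge\mathrm{TPR}-\mathrm{FPR}-2\kappa\ge2\gamma-\frac{5\kappa}2=\frac{3\gamma}2.$$

Splitting $c$ multiplies its contribution to $U$ by

$$\sqrt{\alpha_c\alpha'_c}+\sqrt{(1-\alpha'_c)(1-\alpha_c)}\le\sqrt{1-(\alpha_c-\alpha'_c)^2},$$

by the Cauchy–Schwarz inequality. The function $v\mapsto\sqrt{1-v^2}$ is concave. So the contribution of the window is multiplied by at most $\sqrt{1-9\gamma^2/4}\le e^{-9\gamma^2/8}$.

*Sorting.* Freezing only removes terms. Suppose pieces with masses $(a_j,b_j)$ and score $s$ are merged into a cell with masses $(a,b)$. Then

$$\sqrt{ab}\le\frac{ae^{-s/2}+be^{s/2}}2=\sum_j\sqrt{a_jb_j}\,\cosh\frac{\ln(a_j/b_j)-s}2\le e^{\kappa^2/8}\sum_j\sqrt{a_jb_j}.$$

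Since $\kappa^2/8=\gamma^2/200$, splitting and sorting together multiply $U$ by at most $e^{-\gamma^2}$. After $T$ repetitions, $U\le\varepsilon/8$.

*The error.* It has three sources.

- A remaining cell has misclassified mass at most $e^{\kappa/2}\sqrt{a_cb_c}$, by (i). These cells contribute at most $\varepsilon/4$.
- A piece frozen with $\min\{\hat a,\hat b\}<\theta$ has misclassified mass at most $2\theta$. There are at most $2|\Gamma|(T+1)$ pieces in the whole run, so these contribute at most $\varepsilon/4$.
- In any other frozen piece, (12) bounds the misclassified fraction by $1/(1+e^{B-\nu})$. The logistic function is $1/4$-Lipschitz, so this is at most $r+\varepsilon/4+\nu/4\le r+\varepsilon/2$. These pieces are disjoint, so they contribute at most $r+\varepsilon/2$.

The total is at most $r+\varepsilon$. $\blacksquare$

### A.6 Proof of Theorem 2

Take $r=0$, so that $1<B\le\ln(4/\varepsilon)$. Put $\Delta_0=\min\{\Delta,B\}$. Choose an interval $I\subseteq[\ell_-,\ell_+]$ of length $\Delta_0$ that contains $0$, and let $\zeta=\Delta_0/4$.

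Divide $\Gamma$ into runs of $1+\lfloor\Delta_0/\kappa\rfloor$ consecutive points, with the last run possibly shorter. Each run has diameter at most $\Delta_0/2$. So there is an offset that places all the values $o_W-s$ in the middle half of $I$, as the algorithm requires. Since $|\Gamma|\le1+4B/\kappa$, the number of windows is at most

$$1+\frac{4B}{\max\{\kappa,\Delta_0\}}\le5+\frac{4B}{\max\{\kappa,\Delta\}}.$$

Multiplying by $T$ gives the bound on the number of calls.

By (1) and Hoeffding's inequality, $O\big((\sigma\nu\theta)^{-2}\ln(|\Gamma|T/\delta)\big)$ fresh examples for each use of Sort make all estimates accurate with probability at least $1-\delta$. Suppose they are accurate. By Lemmas 2 and 3(i), in every call each class passes the filter with probability at least $\sigma e^{-|I|}\theta/2\ge\sigma\varepsilon\theta/8$. The output noise is symmetric, and

$$1-2\rho'=\tanh(\zeta/2)\ge\tanh(\sigma/8).$$

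So every call is legal for a polynomial budget, and all the stated costs are polynomial. Each answer has $\mathrm{TPR}-\mathrm{FPR}\ge2\gamma$, and Lemma 3(ii) bounds the error by $\varepsilon$. $\blacksquare$

### A.7 Proof of Theorem 3

Take $r=\rho$, $\zeta=\varepsilon$ and $I=[-B-\varepsilon,B+\varepsilon]$. The function $v\mapsto\ln\frac{1-v}v$ has slope at most $-4$, so

$$B+\varepsilon\le\ln\frac{1-\rho}\rho=\ell_+=-\ell_-.$$

Hence all of $\Gamma$ can be used as a single window with offset $0$, and the algorithm makes at most $T$ calls.

We have $e^{-|I|}\ge\varepsilon^2/50$ and $1-2\rho'=\tanh(\varepsilon/2)$. As in Section A.6, with probability at least $1-\delta$ all estimates are accurate, all calls are legal, and all costs are polynomial.

In each call, the filtered class masses are proportional to $\sum_ca_ce^{-s_c/2}$ and $\sum_cb_ce^{s_c/2}$. By Lemma 3(i), their ratio lies in $[e^{-\kappa},e^{\kappa}]$. So the positive class has probability within $\kappa/4$ of $1/2$.

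The balanced error $(1-\mathrm{TPR}+\mathrm{FPR})/2$ of the returned hypothesis therefore exceeds its error by at most $\kappa/4$. Its error is at most $1/2-\gamma$, which gives

$$\mathrm{TPR}-\mathrm{FPR}\ge2\gamma-\kappa/2.$$

Lemma 3(ii) now bounds the final error by $\rho+\varepsilon$. $\blacksquare$
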